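# Estimation of Chirp Signals in presence of Heavy Tailed Errors: Six-wise Independence Suffices and Five-wise Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nandi and Kundu studied the least squares and approximate least squares estimators of a multiple chirp signal under independent heavy tailed errors. We determine how far independence can be relaxed when the errors have a common distribution $F$ with mean zero. For non-resonant frequency rates and bounded, distinct amplitudes, both estimators are strongly consistent as soon as every six errors are independent. Under tails of stable order, the least squares estimators also keep the rates of the independent case. Under five-wise independence no estimator is consistent for all weak signals, even if $F$ is a known symmetric stable law. For a single chirp, the two estimators have the critical amplitude $\frac2\pi\int\sin(\pi F(x))\,dx$. Above it pairwise independence suffices, and below it five-wise independence does not. If the errors are also stationary and ergodic, the order of independence that the two estimators need is exactly four.

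## 1. Introduction

We study the chirp model
$$
y(t)=\sum_{j=1}^p\Big(A_j^0\cos(\theta_{1j}^0t+\theta_{2j}^0t^2)+B_j^0\sin(\theta_{1j}^0t+\theta_{2j}^0t^2)\Big)+e(t),\qquad t=1,\dots,n. \tag{1}
$$
The number of components $p$ is known. Component $j$ has frequency $\theta_{1j}^0$, frequency rate $\theta_{2j}^0$ and amplitude $\rho_j=|c_j^0|$, where $c_j^0=A_j^0-iB_j^0$.

Lahiri, Kundu and Mitra [13] and Grover, Kundu and Mitra [10] studied the least squares estimators (LSEs) and approximate LSEs (ALSEs) when the errors form a finite variance linear process. Sinusoids in heavy tailed noise were treated in [12, 15]. Nandi and Kundu [16] considered (1) with i.i.d. errors having a moment of order $1+\delta$, and obtained strong consistency. They also considered symmetric $\alpha$-stable ($S\alpha S$) errors, with characteristic function $e^{-\sigma^\alpha|u|^\alpha}$, $1<\alpha<2$. For these they gave the rates $n^{-(\alpha-1)/\alpha}$, $n^{-(2\alpha-1)/\alpha}$ and $n^{-(3\alpha-1)/\alpha}$ for the amplitudes, frequencies and frequency rates.

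Their consistency argument rests on the uniform strong law
$$
\sup_{\theta_1,\theta_2}\Big|\frac1n\sum_{t=1}^ne(t)e^{-i(\theta_1t+\theta_2t^2)}\Big|\longrightarrow0\quad\text{a.s.} \tag{2}
$$
Related uniform laws are known for independent or mixing sequences [3] and for totally ergodic systems [6]. Without the supremum much less is needed. By Etemadi's theorem [5], averages of pairwise independent, identically distributed, integrable variables converge a.s. to their mean. Our aim is to find how much independence (2) and the estimation problem require.

Standard tools leave a gap. Joffe's random polynomials [11] show that three-wise independent noise can itself be a chirp. Two rounds of Weyl differencing give (2) under eight-wise independence. The sixth moment method just fails: for bounded errors the mean sixth power of the unnormalized sum has order $n^3$, and so does the contribution of one peak of height $\varepsilon n$. We show that the answer is nevertheless six, and that the lower bound applies to all estimators. We know of no earlier determination of this order.

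The positive result uses integers with many representations by the form $x^2-xy+y^2$. This device goes back to Erdős [4], for sums of two squares. The same form underlies the sixth moment estimates for quadratic exponential sums in Bourgain [2]. The negative results cancel low order correlations by mixing in correcting laws, as Alon, Goldreich and Mansour [1] did on the Boolean cube. Our correcting laws use quadratic phases to reverse the sign of four-point correlations, an idea found in Gowers [8].

We use the following assumptions.

**Assumption 1($k$).** The errors have a common distribution function $F$, with $E|e(t)|<\infty$ and $Ee(t)=0$, and any $k$ of them are independent.

**Assumption 2.** The numbers $\theta_{2j}^0/\pi$ and $(\theta_{2j}^0\pm\theta_{2l}^0)/\pi$, $j\ne l$, are irrational.

**Assumption 3.** $\infty>M\ge\rho_1>\dots>\rho_p>0$, where $M$ is known.

Assumption 2 is the non-resonance condition. It holds for almost all parameters, including those simulated in [16].

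Section 2 treats the two estimators for a single chirp, and Section 3 gives the lower bound for arbitrary estimators. Section 4 covers multiple chirps, rates and ergodic errors. Section 5 concludes, and the remaining proofs are in the appendices.

## 2. Estimation of Parameters for Single Chirp Model

For $\theta=(\theta_1,\theta_2)$ write
$$
\chi_\theta(t)=e^{i(\theta_1t+\theta_2t^2)},\qquad\langle f,g\rangle=\frac1n\sum_{t=1}^nf(t)\overline{g(t)},\qquad\|f\|^2=\langle f,f\rangle .
$$
When $p=1$ the signal is $\mathrm{Re}(c^0\chi_{\theta^0})$. The LSE $(\hat c,\hat\theta)$ minimizes $\|y-\mathrm{Re}(c\chi_\theta)\|^2$ over $|c|\le M$ and all $\theta$. The ALSE $\tilde\theta$ maximizes $|\langle y,\chi_\theta\rangle|$, and $\tilde c=2\langle y,\chi_{\tilde\theta}\rangle$. Ties are broken in any measurable way.

The signal is unchanged by $(c,\theta)\mapsto(\bar c,-\theta)$. It is also unchanged by translating $\theta$ by the lattice $\Lambda=\{\theta:\chi_\theta\equiv1\}$, which is generated by $(2\pi,0)$ and $(\pi,\pi)$. Convergence is always understood up to these symmetries and the labelling of components. We say that $(c,\theta)$ *converges sharply* if
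$$
\big(c-c^0,\ n(\theta_1-\theta_1^0),\ n^2(\theta_2-\theta_2^0)\big)\longrightarrow0. \tag{3}
$$
To express failure we use the pseudometric $d(\theta,\theta')=\mathrm{dist}(\theta_2,\ \pm\theta_2'+\pi\mathbb Z)$, which is invariant under the symmetries.

**Theorem 2.1.** *Let $p=1$. Under Assumptions 1(6), 2 and 3, the LSE and the ALSE converge sharply a.s.*

With less independence the answer depends on
$$
\rho^*(F)=\frac2\pi\int_{-\infty}^\infty\sin(\pi F(x))\,dx .
$$
This is at most $2E|e(t)|$, and is positive unless $F$ is degenerate.

**Theorem 2.2.** *Let $p=1$, let Assumptions 2 and 3 hold, and let $F$ have mean zero.*

*(a) If $\rho_1>\rho^*(F)$, then under Assumption 1(2) the LSE and the ALSE converge sharply a.s.*

*(b) If $\rho_1<\rho^*(F)$, there are strictly stationary errors satisfying Assumption 1(5) for which, with positive probability, $d(\hat\theta,\theta^0)$ and $d(\tilde\theta,\theta^0)$ tend to a positive limit. If $\rho_1<\rho^*(F)/2$, this probability can be taken to be one.*

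Thus the critical amplitude is the same for $k=2,3,4,5$, and it drops to zero at $k=6$. Heavy tails make the drop large. For the $S\alpha S$ law, the inequality $\sin\pi u\ge2\min(u,1-u)$ gives
$$
\rho^*(F)\ge\frac4\pi E|e(t)|=\frac{8\sigma}{\pi^2}\,\Gamma(1-1/\alpha),
$$
which tends to infinity as $\alpha\downarrow1$. Theorems 2.1 and 2.2(a) are proved in Appendix B, and Theorem 2.2(b) in Appendix C.

## 3. Lower Bound for Arbitrary Estimators for Single Chirp Model

We first describe a general way to hide a chirp in five-wise independent noise. Let $F$ be a distribution. Let $g_{m,t}$, for $m\in\mathbb Z\setminus\{0\}$ and $t\ge1$, be complex measurable functions with $g_{-m,t}=\overline{g_{m,t}}$ and $\int g_{m,t}\,dF=0$. Put $\gamma_m=\sup_{t,x}|g_{m,t}(x)|$ and suppose that
$$
H=\sum_m\gamma_m<\infty,\qquad h_t(x,\phi):=\sum_{m\ne0}g_{m,t}(x)e^{im\phi}\ge-1 .
$$
Let $U,V,W$ be independent and uniform on $\mathbb T=\mathbb R/2\pi\mathbb Z$, and put $\phi(t)=U+Vt+Wt^2$. Denote by $Q$ the law of a sequence whose terms, given $(U,V,W)$, are independent with densities $1+h_t(\cdot,\phi(t))$ with respect to $F$.

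**Theorem 3.1.** *There is a five-wise independent law $P$ with all marginals equal to $F$ such that $P\ge\eta Q$, where*
$$
\eta=\{1+172(H^4+H^5)\}^{-1}.
$$
*If $g_{m,t}$ does not depend on $t$, then $P$ is strictly stationary.*

**Proof of Theorem 3.1:** See Appendix C.

We now choose $h_t$ so that the hidden chirp and the true one are exchangeable. Let $f$ be the $S\alpha S$ density, $1<\alpha<2$. It is smooth, $f(x)\asymp(1+|x|)^{-1-\alpha}$, and $f'$ and $f''$ are $O((1+|x|)^{-1-\alpha})$; see [17]. Fix $\rho>0$. For $\xi=(u,v,w)\in\mathbb T^3$ and $\Phi$ uniform on $\mathbb T$, put
$$
\mu_\xi(t)=\rho\cos(u+vt+wt^2),\qquad\theta(\xi)=(v,w),\qquad\bar f(x)=Ef(x-\rho\cos\Phi).
$$
The true signal is $\mu_\xi$, and the hidden one has parameter $\xi'=(U,V,W)$.

*First construction.* Let $F$ have density $f$, let $\rho\le1$, and take
$$
h_t(x,\phi)=\frac{f(x+\mu_\xi(t)-\rho\cos\phi)-\bar f(x+\mu_\xi(t))}{f(x)} .
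$$
This has mean zero in $\phi$, and $F$-mean zero for each $\phi$. Its second derivative in $\phi$ is $O(\rho)$ uniformly in $x,t,\xi$. Hence $\gamma_m=O(\rho/m^2)$ and $H=O(\rho)$. For small $\rho$ we get $h_t\ge-1$, so Theorem 3.1 applies, with $\eta\to1$ uniformly in $\xi$ as $\rho\to0$. Under $Q$, given $\xi'$, the observations are independent with densities
$$
f(y-\mu_\xi(t))+f(y-\mu_{\xi'}(t))-\bar f(y). \tag{4}
$$

*Second construction.* Let $\rho$ be arbitrary, let $F$ have density $\bar f$, and take
$$
h_t(x,\phi)=\frac{f(x-\rho\cos\phi)}{\bar f(x)}-1 .
$$
Both means again vanish, and the second derivative in $\phi$ is bounded. Theorem 3.1 gives a stationary law $P$ that does not depend on $\xi$. The conditional densities under $Q$ are now
$$
f(y-\mu_\xi(t)-\mu_{\xi'}(t)). \tag{5}
$$

Both (4) and (5) are symmetric in $\xi$ and $\xi'$. Draw $\xi$ uniformly and independently of $\xi'$. Then $(y,\xi,\xi')$ and $(y,\xi',\xi)$ have the same law.

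Let $\check\theta_n$ be any estimator based on $y(1),\dots,y(n)$. If $d(\theta(\xi),\theta(\xi'))>2\varepsilon$, then $\check\theta_n$ is at distance more than $\varepsilon$ from one of these two points. This event has probability at least $1-8\varepsilon/\pi$. Writing $Q_\xi$ for the law of the data given $\xi$, symmetry gives
$$
\int Q_\xi\{d(\check\theta_n,\theta(\xi))>\varepsilon\}\,d\xi\ \ge\ \frac12-\frac{4\varepsilon}\pi\qquad\text{for every }n,
$$
where $d\xi$ is normalized Haar measure. By the reverse Fatou lemma, the limit superior of the integrand satisfies the same bound on a set of $\xi$ of positive measure. That set contains a point with $w/\pi$ irrational. Since $P\ge\eta Q$, and $\eta\ge1-\varepsilon$ for small $\rho$ in the first construction, we have proved the following.

**Theorem 3.2.** *Let $1<\alpha<2$, $\sigma>0$ and $0<\varepsilon<1/4$.*

*(a) There is $\rho_0>0$ such that the following holds for each $\rho\in(0,\rho_0]$ and each sequence of estimators $\check\theta_n$. For some single chirp of amplitude $\rho$ satisfying Assumption 2, and some five-wise independent errors, each $S\alpha S$ with scale $\sigma$,*
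$$
\limsup_{n\to\infty}P\{d(\check\theta_n,\theta^0)>\varepsilon\}\ge\tfrac12-2\varepsilon .
$$

*(b) For every $\rho>0$ there is one strictly stationary, five-wise independent error law under which no estimator is weakly consistent for all single chirps of amplitude $\rho$ satisfying Assumption 2. Its marginal is the convolution of the $S\alpha S$ law with the law of $\rho\cos\Phi$.*

In (b) the estimator may use complete knowledge of the error law.

## 4. Consistency and Rates for Multiple Chirp Model

For general $p$, the LSE minimizes $\|y-\sum_j\mathrm{Re}(c_j\chi_{\theta_j})\|^2$ subject to $|c_j|\le M$. Here $\theta_j$ denotes the pair $(\theta_{1j},\theta_{2j})$. The ALSEs are computed sequentially as in [10]: fit one component, subtract it, and repeat.

**Theorem 4.1.** *Under Assumption 1(6), the uniform law (2) holds. If Assumptions 2 and 3 also hold, the LSEs and ALSEs of all $p$ components converge sharply a.s.*

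The examples behind Theorems 2.2(b) and 3.2 are mixtures over the hidden frequency rate $W$. Ergodicity rules out such mixtures and changes the answer.

**Theorem 4.2.** *(a) For strictly stationary ergodic errors, Theorem 4.1 holds with Assumption 1(4) in place of Assumption 1(6).*

*(b) In the setting of Theorem 2.2, let $\rho_1<\rho^*(F)/2$. There are strictly stationary ergodic errors satisfying Assumption 1(3) for which $d(\hat\theta,\theta^0)$ and $d(\tilde\theta,\theta^0)$ tend a.s. to a positive limit.*

Both theorems are proved in the appendices. We turn to rates. Suppose that Assumptions 1(2), 2 and 3 hold, that the LSEs converge sharply a.s., and that
$$
P(|e(t)|>x)=O(x^{-\alpha})\quad\text{for some }1<\alpha<2. \tag{6}
$$
Collect the vectors (3) for the $p$ components into $\zeta=(\delta_j,u_j,v_j)_{j\le p}$, viewed in $\mathbb R^{4p}$. With $\tau=t/n$, the corresponding signal is
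$$
\mu_\zeta(t)=\sum_j\mathrm{Re}\big\{(c_j^0+\delta_j)e^{i(u_j\tau+v_j\tau^2)}\chi_{\theta_j^0}(t)\big\}.
$$
Its derivatives in $\zeta$ up to order three are bounded for $|\zeta|\le1$, uniformly in $t\le n$. By Assumption 2, Lemma 3 of Appendix B and summation by parts, the squared norm of its linear term converges to the positive definite form
$$
\frac12\sum_j\int_0^1|\delta_j+ic_j^0(u_j\tau+v_j\tau^2)|^2\,d\tau .
$$
Hence $\|\mu_\zeta-\mu_0\|^2\ge\lambda|\zeta|^2$ for some $\lambda>0$, all small $\zeta$ and all large $n$.

The LSE satisfies $\|\mu_{\hat\zeta}-\mu_0\|^2\le2\langle e,\mu_{\hat\zeta}-\mu_0\rangle$. Taylor's formula therefore gives, a.s. for large $n$,
$$
\lambda|\hat\zeta|^2\le2|\hat\zeta||Z_1|+|\hat\zeta|^2|Z_2|+C|\hat\zeta|^3\,\frac1n\sum_{t=1}^n|e(t)|. \tag{7}
$$
The entries of $Z_1$ and $Z_2$ have the form $n^{-1}\sum_tb_{nt}e(t)$ with bounded nonrandom weights. Truncate at $n^{1/\alpha}$ and centre both parts. By pairwise independence and (6), each entry has expected modulus at most
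$$
C\big(n^{-1}E[e(1)^2;\,|e(1)|\le n^{1/\alpha}]\big)^{1/2}+C\,E[|e(1)|;\,|e(1)|>n^{1/\alpha}]=O(n^{1/\alpha-1}).
$$
The last two terms of (7) are thus $o_P(1)|\hat\zeta|^2$, and $\hat\zeta=O_P(n^{1/\alpha-1})$. This proves the next theorem.

**Theorem 4.3.** *Assume (6) and the hypotheses of Theorem 4.1, 4.2(a) or 2.2(a). Then for each $j$,*
$$
n^{\frac{\alpha-1}\alpha}(\hat c_j-c_j^0),\qquad n^{\frac{2\alpha-1}\alpha}(\hat\theta_{1j}-\theta_{1j}^0),\qquad n^{\frac{3\alpha-1}\alpha}(\hat\theta_{2j}-\theta_{2j}^0)
$$
*are bounded in probability.*

## 5. Concluding Remarks

For non-resonant parameters, the consistency statements and LSE rates of [16] extend from independent to six-wise independent errors. They do not extend to five-wise independent errors, and by Theorem 3.2 no change of estimator can make them do so. We make no claim about limit distributions under limited independence, or about the boundary case $\rho_1=\rho^*(F)$. It would be of interest to know whether the bound of Lemma 1 can be replaced by a negative power of $n$.

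## Appendix A

This appendix proves the uniform law (2). We use the large sieve inequality [14]: if the points $\beta_l$ are at mutual distance at least $\delta$ modulo 1, then
$$
\sum_l\Big|\sum_{t=1}^nf_te^{2\pi i\beta_lt}\Big|^2\le(n+\delta^{-1})\sum_{t=1}^n|f_t|^2 .
$$

**Lemma 1.** *Let $x_1,x_2,\dots$ be real and six-wise independent, with $Ex_t=0$ and $|x_t|\le1$. There are absolute constants $C,c>0$ such that*
$$
E\sup_\theta|\langle x,\chi_\theta\rangle|^3\le Ce^{-c\sqrt{\log n}}.
$$
*Moreover, $\sup_\theta|\langle x,\chi_\theta\rangle|\to0$ a.s.*

**Proof of Lemma 1:** We may take $n$ large. Put $\kappa=\lfloor\sqrt{(\log n)/3}\rfloor$ and $L=2^\kappa$. By the prime number theorem for progressions, there are at least $\kappa L$ primes $\ell\equiv1\pmod3$ below $4^\kappa$. So we can choose $L$ pairwise coprime moduli $q$, each a product of $\kappa$ distinct such primes. They satisfy $q\le4^{\kappa^2}\le\sqrt n$.

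Fix one modulus $q$. Let $R$ be the set of the $2^\kappa$ roots of $r^2+r+1\equiv0\pmod q$. Each root satisfies $r^3\equiv1$. For $\mathbf t\in\{1,\dots,n\}^3$ define
$$
w(\mathbf t)=\#\{r\in R:\ t_1+rt_2+r^2t_3\equiv0\pmod q\},
$$
$$
s(\mathbf t)=t_1+t_2+t_3,\qquad N(\mathbf t)=t_1^2+t_2^2+t_3^2-t_1t_2-t_2t_3-t_3t_1 .
$$
We need three facts.

1. Since $t_1^2+t_2^2+t_3^2=(s^2+2N)/3$, the product $\chi_\theta(t_1)\chi_\theta(t_2)\chi_\theta(t_3)$ depends on $\mathbf t$ only through $(s,N)$.

2. Since $N\equiv(t_1+rt_2+r^2t_3)(t_1+r^2t_2+rt_3)\pmod q$, the condition $w(\mathbf t)>0$ implies $q\mid N$. On the set $D$ of triples with distinct entries we have $1\le N\le n^2$. So the triples in $D$ with $w>0$ produce at most $3n^3/q$ pairs $(s,N)$.

3. By the Chinese remainder theorem $w=\prod_{\ell\mid q}w_\ell$, where $w_\ell$ is the sum of the indicators of two distinct planes in $\mathbb F_\ell^3$. The mean of $w_\ell^2$ is $2/\ell+2/\ell^2\le16/(7\ell)$. Hence $\sum_{\mathbf t}w(\mathbf t)^2\le8n^3(16/7)^\kappa/q$.

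Define a random variable, free of $\theta$, by
$$
Y_q=\frac q{2^\kappa n^3}\sum_{s,N}\Big|\sum_{\mathbf t\in D:\ s(\mathbf t)=s,\ N(\mathbf t)=N}w(\mathbf t)\,x_{t_1}x_{t_2}x_{t_3}\Big| .
$$
By six-wise independence, products over different three-element sets are orthogonal. Each such set has six orderings. The Cauchy–Schwarz inequality and facts 2 and 3 give
$$
EY_q\le\frac q{2^\kappa n^3}\Big(\frac{3n^3}q\Big)^{1/2}\Big(6\sum_{\mathbf t}w(\mathbf t)^2\Big)^{1/2}\le12\,(4/7)^{\kappa/2}. \tag{8}
$$

Now fix $\theta$. Put $f_t=x_t\overline{\chi_\theta(t)}$ and $\hat f(\beta)=n^{-1}\sum_tf_te^{2\pi i\beta t}$. Orthogonality of characters modulo $q$ gives
$$
\frac q{2^\kappa n^3}\sum_{\mathbf t}w(\mathbf t)f_{t_1}f_{t_2}f_{t_3}=\hat f(0)^3+2^{-\kappa}\sum_{r\in R}\sum_{a=1}^{q-1}\hat f\Big(\frac aq\Big)\hat f\Big(\frac{ar}q\Big)\hat f\Big(\frac{ar^2}q\Big).
$$
At most $3n^2$ triples lie outside $D$, and $w\le2^\kappa$. So by fact 1 the left side has modulus at most $Y_q+3q/n$. On the right, $|\hat f|\le1$ and multiplication by $r$ permutes the nonzero residues. Another use of Cauchy–Schwarz gives
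$$
|\hat f(0)|^3\le Y_q+3n^{-1/2}+\sum_{a=1}^{q-1}|\hat f(a/q)|^2 . \tag{9}
$$

Average (9) over the $L$ moduli. The fractions $a/q$ that occur are distinct and $1/n$-separated. By the large sieve, the last term averages to at most $2/L$, whatever $\theta$ is. Together with (8) this yields
$$
E\sup_\theta|\langle x,\chi_\theta\rangle|^3\le12\,(4/7)^{\kappa/2}+3n^{-1/2}+2^{1-\kappa},
$$
which is the stated bound.

The bound is summable along $n_j=\lceil(1+\varepsilon)^j\rceil$, so the supremum tends to zero a.s. along this sequence. Between $n_j$ and $n_{j+1}$ the unnormalized sums change by at most $n_{j+1}-n_j$. The full limit superior is therefore a.s. at most $\varepsilon$, which is arbitrary. ∎

**Lemma 2.** *The law (2) holds under Assumption 1(6). It also holds under Assumption 1(4) if the errors are strictly stationary and ergodic.*

**Proof of Lemma 2:** Let $x_t$ be $e(t)1\{|e(t)|\le b\}$ minus its mean. By Etemadi's theorem,
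$$
\lim_n\frac1n\sum_{t=1}^n|e(t)-x_t|\le2E[|e(1)|;\,|e(1)|>b]\quad\text{a.s.}, \tag{10}
$$
and the right side vanishes as $b\to\infty$. So it suffices to treat $x$, which we rescale so that $|x_t|\le1$. Lemma 1 gives the first statement.

For the second, fix $w$ and put $z_t=x_te^{-iwt^2}$. Then
$$
\sup_v\Big|\sum_{t=1}^nz_te^{-ivt}\Big|^2\le n+2\sum_{l=1}^{n-1}\Big|\sum_{t=1}^{n-l}z_{t+l}\bar z_t\Big| .
$$
The terms of each inner sum are orthogonal by four-wise independence. The right side therefore has mean at most $3n^{3/2}$, and
$$
E\sup_v|\langle x,\chi_{(v,w)}\rangle|\to0\quad\text{for each fixed }w. \tag{11}
$$

Extend $x$ stationarily to $t=0$. By the ergodic theorem, for almost every path the empirical measures of its shifts converge weakly to the law of $x$. Suppose such a path has $|\langle x,\chi_{\theta_n}\rangle|\ge\delta>0$ along a subsequence.

On $[-1,1]^{\mathbb N_0}\times\mathbb T^3$, consider the product of the shift and the map $(u,v,w)\mapsto(u+v+w,\,v+2w,\,w)$. Take the empirical measure of the first $n$ iterates of $(x,(0,\theta_n))$, and let $\nu$ be a weak limit along the subsequence. Then $\nu$ is invariant, its first marginal is the law of $x$, and $|\int x_0e^{-iu}d\nu|\ge\delta$.

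Disintegrate $\nu$ over the invariant coordinate $w$. Almost every $\nu_w$ is invariant and, by ergodicity, has the same first marginal as $\nu$. Choose such a $w$ with $\int x_0e^{-iu}d\nu_w\ne0$. By invariance this integral equals $\int e^{-iu}\langle x,\chi_{(v,w)}\rangle\,d\nu_w$ for every $n$. This contradicts (11). ∎

## Appendix B

This appendix proves the consistency results. Put $K_n(\theta)=\langle\chi_\theta,1\rangle$. We use Weyl's estimate in the following form [9, Proposition 4.3]. For each $\delta>0$ there is $C$ such that, whenever $|K_n(\theta)|\ge\delta$, some integer $1\le q\le C$ has $q\theta_1$ within $C/n$ and $q\theta_2$ within $C/n^2$ of $2\pi\mathbb Z$.

Consider a sequence of points $\theta_n\in\mathbb R^2$, possibly defined only along a subsequence. Call it *attached to* $\vartheta$ if
$$
\theta_n\equiv\vartheta+\omega+(u_n/n,\ v_n/n^2)\pmod\Lambda
$$
for a fixed $\omega\in\pi\mathbb Q^2$ and a convergent sequence $(u_n,v_n)$.

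**Lemma 3.** *(a) If $K_n(m(\theta_n-\vartheta))\not\to0$ for some integer $m\ne0$, then a subsequence is attached to $\vartheta$.*

*(b) No sequence is attached to two points whose second coordinates differ by an irrational multiple of $\pi$.*

*(c) If $\theta_n$ is attached to $\vartheta$ and $|K_n(\theta_n-\vartheta)|\to1$, then $\omega\in\Lambda$ and $(u_n,v_n)\to0$.*

**Proof of Lemma 3:** Part (a) follows from Weyl's estimate and compactness. For (b), note that the second coordinate of $\theta_n$ converges modulo $\pi$ to that of $\vartheta+\omega$.

For (c), let $(u,v)=\lim(u_n,v_n)$, and let $G$ be the mean of the periodic sequence $\chi_\omega$. Splitting the sum into residue classes gives
$$
K_n(\theta_n-\vartheta)\to G\int_0^1e^{i(u\tau+v\tau^2)}d\tau .
$$
The limit has modulus one only if $\chi_\omega\equiv1$ and $u=v=0$. ∎

Under Assumption 2, part (b) applies to any two points of $\mathcal P=\{0,\pm\theta_1^0,\dots,\pm\theta_p^0\}$. Here and below $\theta_j^0$ is the pair belonging to component $j$.

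Call a real array $\epsilon=(\epsilon_n(t))_{t\le n}$ *$\rho$-small* if

(i) $\langle\epsilon,\chi_{\theta_n}\rangle\to0$ along every sequence attached to a point of $\mathcal P$, and

(ii) $\limsup_n\sup_\theta2|\langle\epsilon,\chi_\theta\rangle|\le\rho$.

For $\rho=0$ this is just (2). The next two lemmas are deterministic. In both, $y=\mu^0+\epsilon$, where $\mu^0$ is the signal in (1) and satisfies Assumption 2.

**Lemma 4.** *Suppose $\rho_1>\rho_j$ for $j>1$, and $\epsilon$ is $\rho$-small for some $\rho<\rho_1$. Fit a single chirp to $y$. Then the ALSE converges sharply to $(c_1^0,\theta_1^0)$. For any $M>0$ the LSE $\hat\theta$ converges sharply to $\theta_1^0$, and $\hat c\to c_1^0$ if $\rho_1\le M$.*

**Proof of Lemma 4:** Put
$$
a_n(\theta)=2\langle y,\chi_\theta\rangle=\sum_j\big\{c_j^0K_n(\theta_j^0-\theta)+\overline{c_j^0}K_n(-\theta_j^0-\theta)\big\}+2\langle\epsilon,\chi_\theta\rangle .
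$$
By Lemma 3(a,b), every sequence $\theta_n$ has a subsequence of one of three kinds.

- It is attached to $0$. Then $a_n(\theta_n)\to0$.
- It is attached to $\pm\theta_j^0$. Then $|a_n(\theta_n)|=\rho_j|K_n(\theta_n\mp\theta_j^0)|+o(1)$.
- No further subsequence is attached to a point of $\mathcal P$. Then $\limsup|a_n(\theta_n)|\le\rho$.

By Lemma 3(c), the condition $\liminf|a_n(\theta_n)|\ge\rho_1$ therefore forces $(a_n(\theta_n),\theta_n)$ to converge sharply to $(c_1^0,\theta_1^0)$. Since $a_n(\theta_1^0)\to c_1^0$, the ALSE meets this condition.

The LSE maximizes
$$
\mathrm{Re}(\bar c\,a_n(\theta))-\|\mathrm{Re}(c\chi_\theta)\|^2=\mathrm{Re}(\bar c\,a_n(\theta))-\tfrac12|c|^2-\tfrac12\mathrm{Re}(c^2K_n(2\theta)).
$$
Let $\psi(a)=\max_{0\le r\le M}(ra-r^2/2)$, which is continuous and strictly increasing for $a\ge0$. Taking $\theta=\theta_1^0$ shows that the maximum is at least $\psi(\rho_1)-o(1)$.

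Along a subsequence of $\hat\theta$ attached to $0$, the maximum would be at most $M|a_n(\hat\theta)|\to0$. So there is no such subsequence, and $K_n(2\hat\theta)\to0$ by Lemma 3(a). The maximum is then at most $\psi(|a_n(\hat\theta)|)+o(1)$, which gives $\liminf|a_n(\hat\theta)|\ge\rho_1$.

Finally, let $\rho_1\le M$, so that $\psi(\rho_1)=\rho_1^2/2$. The maximum equals $\frac12\rho_1^2-\frac12|\hat c-c_1^0|^2+o(1)$, and hence $\hat c\to c_1^0$. ∎

**Lemma 5.** *If $\epsilon$ is $0$-small and Assumption 3 holds, the LSEs of all $p$ components converge sharply.*

**Proof of Lemma 5:** The fitted signal $\hat\mu$ has bounded amplitudes, so
$$
\|\hat\mu-\mu^0\|^2\le2\langle\epsilon,\hat\mu-\mu^0\rangle\to0 .
$$
Split each real chirp into two conjugate terms, and write $\mu^0=\sum_{j=1}^{2p}b_j\chi_{\vartheta_j}$ and $\hat\mu=\sum_{l=1}^{2p}\hat b_l\chi_{\hat\vartheta_l}$. Then $\langle\hat\mu,\chi_{\vartheta_j}\rangle\to b_j\ne0$.

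By Lemma 3(a), any subsequence has a further subsequence along which each $\vartheta_j$ has some $\hat\vartheta_l$ attached to it. By Lemma 3(b) this matching is a bijection, and it respects conjugate pairs. Label so that $l=j$.

For $l\ne j$, both $\hat\vartheta_l-\vartheta_j$ and $\hat\vartheta_l-\hat\vartheta_j$ are attached to $\vartheta_l-\vartheta_j$. By Lemma 3(a,b), $K_n$ tends to zero at both. Consequently
$$
\hat b_jK_n(\hat\vartheta_j-\vartheta_j)\to b_j,\qquad\sum_j|\hat b_j|^2=\|\hat\mu\|^2+o(1)\to\sum_j|b_j|^2 .
$$
Since $|K_n|\le1$, these limits force $|K_n(\hat\vartheta_j-\vartheta_j)|\to1$. Lemma 3(c) gives sharp convergence of $\hat\vartheta_j$, and then $\hat b_j\to b_j$. The initial subsequence was arbitrary, so the lemma follows. ∎

**Proof of Theorems 2.1, 4.1 and 4.2(a):** By Lemma 2 the errors are a.s. $0$-small. Lemma 5 covers the LSEs, and Lemma 4 covers the first ALSE. By sharp convergence, the first fitted component differs from the true one by $o(1)$ uniformly in $t\le n$. Subtracting it leaves the other components plus a $0$-small array, and induction completes the proof. ∎

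We next identify $\rho^*(F)$. Let $X\sim F$ and let $\Phi$ be uniform on $(-\pi,\pi]$, with any joint law. Among events of a given probability, the integral of $\cos\Phi$ is largest on an arc centred at $0$. Hence
$$
2E[X\cos\Phi]=2\int E[1\{X>x\}\cos\Phi]\,dx\le\frac2\pi\int\sin\big(\pi(1-F(x))\big)dx=\rho^*(F). \tag{12}
$$
Equality holds for $X=F^{-1}(1-|\Phi|/\pi)$.

**Lemma 6.** *Under Assumption 1(2), the errors are a.s. $\rho^*(F)$-small.*

**Proof of Lemma 6:** Averages of uniformly bounded orthogonal variables tend to zero a.s., by Chebyshev's inequality along the squares. With (10), this gives $\langle e,\chi_\theta\rangle\to0$ a.s. for each fixed $\theta$. Apply this to the countable set $\mathcal P+\pi\mathbb Q^2$. The factor $\exp\{i(u_nt/n+v_nt^2/n^2)\}$ has bounded total variation on $1\le t\le n$, so summation by parts proves (i).

By Etemadi's theorem, a.s. the empirical laws of the errors converge to $F$ and are uniformly integrable. Fix a path with these properties and (i), and suppose (ii) fails. Then along a subsequence there are constants $\beta_n$ and phases $\phi_n(t)=\beta_n+\arg\chi_{\theta_n}(t)$ with
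$$
\frac2n\sum_{t=1}^ne(t)\cos\phi_n(t)\ge\rho^*(F)+\delta,\qquad\delta>0 .
$$
By (i), no subsequence of $\theta_n$ is attached to $0$. So $K_n(m\theta_n)\to0$ for every $m\ne0$, and the empirical laws of the phases converge to the uniform law. Any weak limit of the joint empirical laws of $(e(t),\phi_n(t))$ now contradicts (12). ∎

**Proof of Theorem 2.2(a):** Combine Lemmas 4 and 6. ∎

## Appendix C

This appendix constructs the examples. A *shape* is a set $\Gamma=\mathbb Z^4\cap\mathrm{span}_{\mathbb R}\{(1,1,1,1),z\}$, where $z\in\mathbb Z^4$ has distinct entries. Each integer quadruple with distinct entries lies in exactly one shape.

Identify $\mathbb T^{12}$ with quadruples of polynomials $\Psi_a(t)=u_a+v_at+w_at^2$, $a=1,\dots,4$. Let $G_\Gamma$ be the closed subgroup on which $\sum_a\Psi_a(t_a)=0$ for all $(t_1,\dots,t_4)\in\Gamma$. Let $\Psi$ have Haar distribution on $G_\Gamma$. The time shift is an automorphism of $G_\Gamma$, so $\Psi$ is stationary.

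**Lemma 7.** *Take distinct integers $\tau_1,\dots,\tau_j$ with $1\le j\le5$, signs $\varepsilon_l$, and labels $a_l\in\{1,2,3,4\}$. Then*
$$
E\exp\Big\{i\sum_l\varepsilon_l\Psi_{a_l}(\tau_l)\Big\}
$$
*equals $1$ if $j=4$, the labels are distinct, the signs agree, and the times ordered by label form a point of $\Gamma$. Otherwise it equals $0$.*

**Proof of Lemma 7:** The expectation is $1$ if the character is trivial on $G_\Gamma$, and $0$ otherwise. In the listed case it is trivial by definition.

Conversely, suppose it is trivial. By duality it is an integer combination of the characters that define $G_\Gamma$. Put
$$
S_\nu(a)=\sum_{l:\,a_l=a}\varepsilon_l\tau_l^\nu,\qquad\nu=0,1,2 .
$$
The entries of a point of $\Gamma$ are values of an affine function at $z_1,\dots,z_4$. It follows that $S_\nu(a)$ is a polynomial of degree at most $\nu$ in $z_a$. In particular $S_0$ is constant, and $|S_0|\le1$ because $j\le5$.

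If $S_0=\pm1$, each label occurs an odd number of times, hence exactly once. The signs agree, and the condition on $S_1$ puts the times in $\Gamma$.

If $S_0=0$, each label occurs an even number of times, so at least two labels are unused. Then $S_1$ has two zeros and vanishes identically. A label used exactly twice would have $S_1=\pm(\tau_l-\tau_{l'})\ne0$. So a single label is used four times, with two signs of each kind. Now $S_2$ has three zeros and also vanishes. Thus two pairs of times have equal sums and equal sums of squares. The pairs coincide, contrary to distinctness. ∎

**Proof of Theorem 3.1:** We may assume $H>0$. Consider any sequence that is conditionally independent with densities $1+H_t$ with respect to $F$, where the $H_t$ are bounded random functions of $F$-mean zero. Its joint density on a finite set $T$ of times is $\sum_{S\subset T}C_S$, where
$$
C_S=E\prod_{t\in S}H_t(x_t).
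$$
The $C_S$ are linear under mixing. It suffices to find a mixture in which they vanish for $1\le|S|\le5$.

For the law $Q$ and $S=\{t_1,\dots,t_j\}$, integration over $U,V,W$ gives
$$
C_S(Q)=\sum_m\prod_{a=1}^jg_{m_a,t_a}(x_{t_a}).
$$
The sum is over $m\in(\mathbb Z\setminus\{0\})^j$ satisfying
$$
\sum_am_a=\sum_am_at_a=\sum_am_at_a^2=0. \tag{13}
$$
For $j\le3$ the Vandermonde system (13) has no such solution, so $C_S(Q)=0$.

*Order five.* Let $Q^-$ be defined like $Q$, with $-h_t/H$ in place of $h_t$. This is legitimate because $|h_t|\le H$. We have $C_S(Q^-)=(-H)^{-|S|}C_S(Q)$. In the measure $Q+H^5Q^-$ the terms of order five therefore cancel, and those of order four equal $(1+H)C_S(Q)$.

*Order four.* For a quadruple with distinct entries, (13) depends only on its shape. Call $(m,\Gamma)$ *admissible* if (13) holds on $\Gamma$ and $\gamma(m):=\prod_a\gamma_{m_a}>0$.

Each $m$ is admissible with at most two shapes. To see this, normalize $z_1=0$. An admissible shape then corresponds to a line in the plane $\sum_{a\ge2}m_az_a=0$ on which the form $\sum_{a\ge2}m_az_a^2$ vanishes. This ternary form is nondegenerate, so it does not vanish on the whole plane, and there are at most two such lines. Hence
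$$
\sum_{(m,\Gamma)\ \text{admissible}}\gamma(m)\le2H^4. \tag{14}
$$

For an admissible pair, put $G_{1,t}=-g_{m_1,t}/\gamma_{m_1}$ and $G_{a,t}=g_{m_a,t}/\gamma_{m_a}$ for $a=2,3,4$. With $\Psi$ Haar distributed on $G_\Gamma$, let $R_{m,\Gamma}$ be the law given by
$$
H_t(x)=\frac14\sum_{a=1}^4\mathrm{Re}\big\{G_{a,t}(x)e^{i\Psi_a(t)}\big\}\in[-1,1].
$$
By Lemma 7, $C_S(R_{m,\Gamma})=0$ for $|S|\in\{1,2,3,5\}$. For $|S|=4$ the lemma gives
$$
\gamma(m)\,C_S(R_{m,\Gamma})=-\frac2{8^4}\sum\mathrm{Re}\prod_{a=1}^4g_{m_a,t_a}(x_{t_a}),
$$
where the sum is over the orderings $(t_1,\dots,t_4)$ of $S$ that lie in $\Gamma$.

Sum this over all admissible pairs. Each of the 24 orderings of $S$ lies in one shape and contributes $C_S(Q)$, which is real. Therefore
$$
\sum_{(m,\Gamma)}\gamma(m)\,C_S(R_{m,\Gamma})=-\frac3{256}\,C_S(Q).
$$
All terms of orders one to five thus vanish for the measure
$$
Q+H^5Q^-+\frac{256}3(1+H)\sum_{(m,\Gamma)}\gamma(m)R_{m,\Gamma}.
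$$
By (14) its mass is at most $1+172(H^4+H^5)$. Normalizing it gives $P$. If $g_{m,t}$ does not depend on $t$, every law in the mixture is stationary. ∎

**Proof of Theorem 2.2(b):** Let $X=F^{-1}(1-|\Phi|/\pi)$ as in (12). Choose an integer $J\ge2$ with $(1-1/J)\rho^*(F)>\rho_1$. Using a regular conditional distribution, set
$$
g_{m,t}(x)=(1-|m|/J)_+\,E[e^{-im\Phi}\mid X=x].
$$
These functions have $F$-mean zero, and $1+h_t\ge0$ because the Fejér kernel is nonnegative. Theorem 3.1 gives a stationary five-wise independent law $P\ge\eta Q$ with marginal $F$.

Under $Q$,
$$
E[e(t)\mid U,V,W]=\sum_{m=1}^{J-1}(1-m/J)\,a_m\cos m\phi(t),\qquad a_m=2E[X\cos m\Phi]. \tag{15}
$$
Since $m\Phi$ and $m\Phi+\pi$ are uniform modulo $2\pi$, (12) gives $|a_m|\le a_1=\rho^*(F)$.

Let $\epsilon(t)$ be $e(t)$ minus (15). We claim that $\epsilon$ is $Q$-a.s. $0$-small. Given $U,V,W$, the variables $e(t)1\{|e(t)|\le b\}$ minus their conditional means are independent and bounded, so Lemma 1 applies to them. Under $Q$ the errors are pairwise independent with law $F$, and their conditional densities are at most $1+H$. By Etemadi's theorem, the average modulus of the remaining part of $\epsilon$ has limit superior at most $(2+H)E[|X|;|X|>b]$. Letting $b\to\infty$ proves the claim.

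So $y$ is the sum of the true chirp, the nonzero harmonics in (15), and a $0$-small array. For almost every $W$ these chirps jointly satisfy Assumption 2. The one with parameter $(V,W)$ has strictly the largest amplitude. By Lemma 4, both $\hat\theta$ and $\tilde\theta$ converge to $(V,W)$, and $d((V,W),\theta^0)>0$ a.s. The asserted failure therefore has $Q$-probability one, and $P$-probability at least $\eta$.

If $\rho_1<\rho^*(F)/2$, take $J=2$, so that only $m_a=\pm1$ occur in (13). An odd number of these cannot sum to zero. For four of them, (13) would force two pairs of times to coincide. Hence $Q$ itself is five-wise independent, and we may take $P=Q$. ∎

**Proof of Theorem 4.2(b):** Use the law $Q$ above with $J=2$, but fix $W$ so that $W/\pi$ and $(W\pm\theta_{21}^0)/\pi$ are irrational. Integration over $U$ removes the terms $C_S$ of odd order, and integration over $U$ and $V$ removes those of order two. The errors are therefore three-wise independent with law $F$.

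They are a factor of the product of an i.i.d. sequence and the skew shift $(u,v)\mapsto(u+v+W,\,v+2W)$. The skew shift is ergodic for Haar measure when $W/\pi$ is irrational [7], and so is its product with an i.i.d. sequence. The errors are thus stationary and ergodic. The preceding proof shows that both estimators converge a.s. to $(V,W)$. ∎
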